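\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\UU}{\mathbb U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\Vc}{V_{\mathrm c}}
\newcommand{\bl}{{\bm\lambda}}
\newcommand{\ee}{\mathsf e}
\newcommand{\cc}{\mathsf c}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Var}{Var}

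\title{The Sharp Smoothness Threshold for Inference\\ in Causal Partial Identification with Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharp covariate-assisted bounds on the mean squared treatment effect are values of conditional optimal transport (COT) problems. For outcomes of dimension $d_Y$ and covariates of dimension $d_Z$, Lin, Gao, Blanchet and Glynn proved a central limit theorem for such a value. They require smoothness above $(d_Y+d_Z)/2$ and smooth transport potentials. We determine the minimax exponent of this problem for every H\"older smoothness $s>0$ and all dimensions, with no assumption on the potentials. It is the minimum of $1/2$ and five explicit numbers, none of which can be omitted. This gives a threshold $s^*$ above which efficient Gaussian inference is possible and below which no estimator is uniformly root-$n$ consistent. For $d_Z\ge4$ the threshold is $\max\{d_Z,\,d_Y+d_Z-8\}/4$. For a scalar outcome and a scalar covariate it is $(\sqrt5-1)/4$. The estimator corrects a wavelet pilot by selected higher-order $U$-statistics, and its analysis rests on scale-by-scale bounds for the derivatives of the transport cost on the cube.
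\end{abstract}

\textbf{Keywords:} Partial identification; conditional optimal transport; minimax rate; higher-order influence functions; Monge--Amp\`ere equation; wavelets.

\section{Introduction}

We ask how smooth the data distribution must be for root-$n$ inference on the partial identification (PI) set of $\EE\|Y(1)-Y(0)\|^2$. An experiment reveals the law of each potential outcome given the covariate $Z$, but not the dependence between the two outcomes. The lower endpoint $\Vc$ of the PI set is the squared Wasserstein distance between the two conditional laws, averaged over $Z$. The upper endpoint reduces to a quantity of the same form.

The closest earlier work is by Lin, Gao, Blanchet and Glynn \cite{LGBG}. Write $d=d_Y+d_Z$. For densities of smoothness slightly above $s$, their wavelet plug-in estimator has rate $n^{-s/(2s+d)}$ for Lipschitz costs and $n^{-2s/(2s+d)}\vee n^{-1/2}$ for the quadratic cost. Their central limit theorem \cite[Theorem 3.2]{LGBG} requires $2s>d$, with the densities and the conditional Brenier potential all in $C^{s+1}$. It builds on the theorem of Manole et al.\ \cite{MBNW} for the problem without covariates.

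Other approaches also leave the threshold open. Dual bounds are valid under weak conditions, but their sharpness relies on nuisance estimates converging at about the rate $n^{-1/4}$ \cite{JLS}. Discretization gives slower rates \cite{LGBG25}, and \cite{WZG} studies high-dimensional problems under a spiked model. Minimax rates are known for conditional laws and conditional Brenier maps \cite{PMK}, but these are harder to estimate than the value. Smoothness of the potential is a real restriction: on a square, the optimal map between smooth positive densities need not be $C^3$ \cite{Jhaveri}.

Our contributions concern the quadratic cost and are as follows.
\begin{enumerate}
\item We show that the minimax risk is $n^{-\min(1/2,\rho^*)+o(1)}$, where $\rho^*=\min_j\rho_j$ and
\begin{equation}\label{eq:rho}
\rho_1=\frac{4s}{4s+d_Z},\quad \rho_2=\frac{4(s+1)}{4s+d},\quad \rho_3=\frac{9s+6}{6s+2d},\quad
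\rho_4=\frac{2s(s+1)}{2s+d_Z},\quad \rho_5=\frac{2(s+1)^2}{2s+d}.
\end{equation}
One always has $\rho^*>2s/(2s+d)$. When $\rho_1$ or $\rho_2$ alone attains the minimum, we find the risk up to constants.
\item We prove an efficient central limit theorem, with uniformly valid confidence intervals, whenever $s$ exceeds
\begin{equation}\label{eq:sstar}
s^*=\max\Big\{\frac{d_Z}4,\ \frac d4-2,\ \frac d6-1,\ \frac{\sqrt{4d_Z+1}-1}4,\ \frac{\sqrt{4d-7}-3}4\Big\}.
\end{equation}
This threshold cannot be lowered.
\item We assume nothing about the potentials. The results also hold in observational studies with an unknown propensity score, an extension raised in \cite{LGBG}.
\end{enumerate}

Several of our tools are borrowed. Correcting a pilot by $U$-statistics, and the exponent $\rho_1$, go back to work on integral functionals of a density \cite{BR,BM}. Truncating higher-order kernels across resolutions is due to \cite{KP,RLTV}; see \cite{CK} for recent work on debiasing smooth functionals. The lower bounds use cellwise mixtures \cite{BM,RTLV} and moment matching \cite{LNS}. Reflection for transport on a square appears in \cite{Jhaveri}, and the linearized Monge--Amp\`ere equation is developed in \cite{MBNW2,GS,CDK}. The difficulty here is that each derivative of the transport cost beyond the second costs a derivative of the densities. Results that assume bounded derivatives of the functional therefore do not apply. We quantify this loss and show that it produces the exponents $\rho_4$ and $\rho_5$.

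\paragraph{Organization.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} defines the estimator and states the results, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\paragraph{Notation.} We write $[r]=\{1,\dots,r\}$, $x_+=\max(x,0)$, $\cY=[0,1]^{d_Y}$ and $\cZ=[0,1]^{d_Z}$, with $d_Y,d_Z\ge1$. The norms $\|\cdot\|_2,\|\cdot\|_\infty$ refer to Lebesgue measure. Operators and inequalities act on pairs of functions componentwise. A primed product $\prod'$ omits one largest factor. Constants $C$ and $\delta>0$ may change between lines. They depend only on fixed parameters, never on $n$ or on the member of the model. Throughout, $n$ is large.

\section{Preliminary}\label{sec:prelim}

\subsection{Potential Outcome Model and Conditional Optimal Transport}

We use the randomized design of \cite{LGBG}. The data are two independent i.i.d.\ samples, $(Y_i(0),Z_i(0))_{i\le n}$ from $P$ and $(Y_i(1),Z_i(1))_{i\le n}$ from $Q$. These laws on $\cY\times\cZ$ have densities $p,q$, conditional laws $P_Y^z,Q_Y^z$, and a common covariate law $P_Z=Q_Z$. The target is
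\[
\Vc=\min_{\pi:\ \pi_{Y(0),Z}=P,\ \pi_{Y(1),Z}=Q}\EE_\pi\|Y(0)-Y(1)\|^2=\int W_2^2(P_Y^z,Q_Y^z)\,P_Z(dz).
\]
Let $\xi_i$ be the pair of Dirac masses at the $i$th observations. Thus, for $g=(g^0,g^1)$,
\[
\langle g,\xi_i\rangle=g^0(Y_i(0),Z_i(0))+g^1(Y_i(1),Z_i(1)),\qquad \EE\xi_i=(p,q).
\]

We extend the target to pairs with unequal masses. For a pair $f=(p,q)$ of positive functions on $\cY$, put $m_p=\int p$ and $\bar p=p/m_p$, and likewise for $q$. Define
\[
w(f)=W_2^2(\bar p,\bar q),\qquad F(f)=\tfrac12(m_p+m_q)\,w(f).
\]
Let $\phi,\psi$ be Kantorovich potentials for $(\bar p,\bar q)$. For H\"older $f$, Lemma~\ref{lem:reg} shows that $F'(f)[g]=\langle\Phi_f,g\rangle$, where $\Phi_f=(\eta,\kappa)$ and
\begin{equation}\label{eq:grad}
\eta=\frac w2+\frac{m_p+m_q}{2m_p}\Big(\phi-\int\phi\bar p\Big),\qquad
\kappa=\frac w2+\frac{m_p+m_q}{2m_q}\Big(\psi-\int\psi\bar q\Big).
\end{equation}
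For a pair $f$ on $\cY\times\cZ$, define $\Phi_f$ separately for each $z$, and set $\cV(f)=\int F(f(\cdot,z))\,dz=\langle\Phi_f,f\rangle$. Then $\Vc=\cV(p,q)$.

\subsection{Wavelet Blocks}

A \emph{level} is a number in $\{1,2,4,\dots\}$. Let $\Pi_L$ be the orthogonal projection, in the variable $y$, onto the boundary-corrected wavelet space of resolution $2^{j_0}L$ (Appendix~\ref{app:wav}). Put $D_1=\Pi_1$ and $D_L=\Pi_L-\Pi_{L/2}$. We say that $g$ \emph{has level $L$} if $g=D_Lg$. The corresponding operators in $z$ are $\Pi^Z_K$ and $D^Z_K$.

The transport cost damps oscillations in $y$ but not in $z$, so we track the two frequencies separately. A \emph{block} is a pair of levels $\lambda=(K,L)$ with $K\ge L$. We set
\[
D_\lambda=D_L\otimes D^Z_K\quad\text{if }K>L,\qquad D_\lambda=D_L\otimes\Pi^Z_L\quad\text{if }K=L.
\]
These projections are mutually orthogonal and sum to the identity.

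\begin{definition}[Regular pair]
A pair $f$ on $\cY$ is \emph{regular}, with constant $B$, if $\Pi_Lf\ge1/B$ and $\|D_Lf\|_\infty\le BL^{-s}$ for every level $L$.
\end{definition}
For fixed $B$, the regular pairs form a convex set that is preserved by every $\Pi_L$.

\subsection{Assumption}

Fix $s>0$ and $\gamma,M>1$.
\begin{assumption}[Bounded density]\label{a:1} $\gamma^{-1}\le p,q\le\gamma$ on $\cY\times\cZ$.\end{assumption}
\begin{assumption}[Smoothness]\label{a:2} The H\"older norms $\|p\|_{C^s}$ and $\|q\|_{C^s}$ are at most $M$.\end{assumption}
Let $\cF$ be the class of pairs of densities with $P_Z=Q_Z$ that satisfy both assumptions. These are the two density assumptions of \cite{LGBG}, stated uniformly and without the extra margin of smoothness used there.

\section{Main Result}\label{sec:main}

\subsection{Higher-order COT Estimator}

Call $\rho$ \emph{feasible} if $0<\rho<\rho^*$, or if $\rho=\rho^*$ and the minimum of \eqref{eq:rho} is attained by $\rho_1$ alone or by $\rho_2$ alone. Fix a feasible $\rho$, and note that $\rho<1$. Put
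\[
\beta=\min\Big\{\frac s{2s+d_Z},\frac{s+1}{2s+d}\Big\}=\frac{\rho_4\wedge\rho_5}{2s+2},\qquad
\delta_0=\frac12\Big(\beta-\frac\rho{2s+2}\Big)>0,\qquad J=\lceil1/\delta_0\rceil+1 .
\]
Let $\bar L$ be the largest level with $\bar L^{2s+2}\le n^\rho$. The noise level of a block, and the size of the pilot's error on it, are
\[
\tau_\lambda=\log n\,\sqrt{K^{d_Z}L^{d_Y}/n},\qquad
b_\lambda=\begin{cases}K^{-s}\wedge\tau_\lambda,&L\le\bar L,\\ K^{-s},&L>\bar L.\end{cases}
\]

Let $\cT_r$ be the set of ordered tuples $\bl=(\lambda_1,\dots,\lambda_r)$ of blocks in which at most one $L_i$ exceeds $\bar L$. For $\bl\in\cT_r$ and $S\subseteq[r]$, define
\begin{align}
\cc(L_1,\dots,L_r)&=\frac1{L_1\cdots L_r}\max_{L\le\bar L}L^{\,r-2-s(2-N(L))_+},\qquad N(L)=\#\{i:L_i\ge L\},\label{eq:c}\\
\ee_S(\bl)&=\cc(L_1,\dots,L_r)\ n^{-|S|/2}\prod_{i\notin S}b_{\lambda_i}\ \sideset{}{'}\prod_{i\in S}K_i^{d_Z/2}\ \sideset{}{'}\prod_{i\in S}L_i^{d_Y/2}.\notag
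\end{align}
Each tuple indexes one term of the Taylor expansion of $\cV$ around the pilot. The number $\ee_\emptyset$ controls the size of that term, and the other $\ee_S$ control the noise in its unbiased estimate. We \emph{retain} $\bl$ if $\max_{|S|\ge2}\ee_S(\bl)\le\ee_\emptyset(\bl)$. Taking $S=[r]$ shows that a retained tuple has $\prod_iK_i^s\le n^{r/2}$. Hence only $O(\log^{2r}n)$ tuples are retained.

\begin{definition}[Higher-order COT estimator]
Split $[n]$ into two halves. For each half $\mathcal H$, proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item Let $\bar\xi$ be the average of the $\xi_i$ over the other half. The pilot is $\hat f=\sum D_\lambda\bar\xi$, summed over the blocks with $L\le\bar L$ and $\tau_\lambda\le K^{-s}$.
\item For $\bl\in\cT_r$, let $\UU_\bl$ be the average of
$\cV^{(r)}(\hat f)[D_{\lambda_1}(\xi_{i_1}-\hat f),\dots,D_{\lambda_r}(\xi_{i_r}-\hat f)]$
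over distinct $i_1,\dots,i_r\in\mathcal H$.
\item Set
\[
\widehat V_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\langle\Phi_{\hat f},\xi_i\rangle+\sum_{r=2}^J\frac1{r!}\sum_{\bl\in\cT_r\text{ retained}}\UU_\bl .
\]
\end{enumerate}
The estimator $\widehat V_n$ is $\sum_{\mathcal H}(|\mathcal H|/n)\widehat V_{\mathcal H}$, clipped to $[-n,n]$. Let $\hat\sigma^2$ be the empirical variance of the $n$ numbers $\langle\Phi_{\hat f},\xi_i\rangle$ in (iii). If a pilot is not strictly positive, set $\widehat V_n=\hat\sigma=0$.
\end{definition}
The derivatives in (ii) are ordinary derivatives on a finite-dimensional wavelet space. They exist by Lemma~\ref{lem:lin}.

\subsection{Minimax Convergence Rate}

The first step is a stability bound for derivatives of every fixed order.

\begin{proposition}[Higher-order stability]\label{prop:stab}
Let $\epsilon>0$ and $2\le r\le J$. Let $f=\Pi_{\bar L}f$ be regular, and let $g_i$ have level $L_i$, with at most one $L_i>\bar L$. Then
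\[
|F^{(r)}(f)[g_1,\dots,g_r]|\le C\bar L^{\epsilon(r-2)}\,\cc(L_1,\dots,L_r)\,\min_i\Big\{\|g_i\|_2\prod_{j\ne i}\|g_j\|_\infty\Big\}.
\]
\end{proposition}

Together with the retention rule, this shows that $\widehat V_n$ is close to an i.i.d.\ average with mean $\Vc$. For $f=(p,q)\in\cF$, write $\sigma^2=\Var_P(\eta)+\Var_Q(\kappa)$.

\begin{proposition}[Key estimation bound]\label{prop:key}
For every feasible $\rho$ there is $\delta>0$ such that
\[
\sup_{f\in\cF}\EE\Big|\widehat V_n-\frac1n\sum_{i=1}^n\langle\Phi_f,\xi_i\rangle\Big|\le C(n^{-\rho}+n^{-1/2-\delta}).
\]
Moreover, $\hat\sigma-\sigma=O_P(n^{-\delta})$ uniformly over $\cF$.
\end{proposition}

Let $\mathfrak R_n=\inf_{\widetilde V}\sup_{\cF}\EE|\widetilde V-\Vc|$, where the infimum is over all estimators.

\begin{theorem}[Minimax rate of quadratic COT]\label{thm:rate}
For all $s>0$, $d_Y,d_Z\ge1$ and $\epsilon>0$,
\[
C^{-1}\big(n^{-1/2}+n^{-\rho^*-\epsilon}\big)\le\mathfrak R_n\le C\big(n^{-1/2}+n^{-\rho^*+\epsilon}\big).
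\]
If $\rho^*$ is attained by $\rho_1$ alone or by $\rho_2$ alone, both bounds hold with $\epsilon=0$. In particular, if $s\ge2$ and $s(d_Y-4)\ne d_Z$, then
\[
\mathfrak R_n\asymp n^{-1/2}+n^{-4s/(4s+d_Z)}+n^{-4(s+1)/(4s+d_Y+d_Z)} .
\]
\end{theorem}

\begin{remark}[The five exponents]
The exponents $\rho_1$ and $\rho_2$ come from the quadratic term of $\cV$, under perturbations that oscillate in $z$ only or in all variables. The exponent $\rho_3$ comes from the cubic term. The last two come from no fixed Taylor term. Both densities may contain a wave of frequency $\omega$ and height $\omega^{-s}$ in $y$. Moving the optimal map by $1/\omega$ puts the two waves out of phase and changes the cost by about $\omega^{-2s-2}$. The data locate the map only to within about $n^{-\beta}$, which leaves an error $n^{-(2s+2)\beta}$.
\end{remark}

\subsection{Statistical Inference}

Solving each inequality $\rho_j>1/2$ for $s$ gives the five entries of \eqref{eq:sstar}. Thus $\rho^*-1/2$ has the sign of $s-s^*$.

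\begin{theorem}[Sharp threshold for inference]\label{thm:clt}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $s>s^*$ and take $\rho\in(1/2,\rho^*)$. For every $(p,q)\in\cF$,
\[
\sqrt n\,(\widehat V_n-\Vc)\xrightarrow{d}\mathcal N(0,\sigma^2).
\]
The variance $\sigma^2$ is the semiparametric efficiency bound in the model of positive $C^s$ densities with $P_Z=Q_Z$. If $z_a$ is the standard normal quantile of order $1-a/2$, then
\[
\liminf_{n\to\infty}\ \inf_{\cF}\ \Pr\Big(|\widehat V_n-\Vc|\le\frac{z_a}{\sqrt n}\max\Big\{\hat\sigma,\frac1{\log n}\Big\}\Big)\ge1-a .
\]
\item Let $s<s^*$. There is $\delta>0$ such that, for large $n$, every estimator $\widetilde V$ satisfies
\[
\sup_\cF\Pr\big(|\widetilde V-\Vc|\ge n^{-1/2+\delta}\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Smoothness above which a central limit theorem holds. The theorem of \cite{LGBG} also needs $p$, $q$ and the Brenier potential to lie in $C^{s+1}$.}\label{tab}
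\begin{tabular}{lcccccc}
\toprule
$(d_Y,d_Z)$ & $(1,1)$ & $(3,2)$ & $(8,1)$ & $(10,1)$ & $(2,10)$ & $(12,4)$\\
\midrule
\cite{LGBG} (sufficient) & $1$ & $2.5$ & $4.5$ & $5.5$ & $6$ & $8$\\
This work (sharp) & $0.309\ldots$ & $0.5$ & $0.596\ldots$ & $5/6$ & $2.5$ & $2$\\
Binding exponent & $\rho_4$ & $\rho_1,\rho_4$ & $\rho_5$ & $\rho_3$ & $\rho_1$ & $\rho_2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the two thresholds. The functions $\eta,\kappa$ have the form found in \cite{LGBG}. The variance displayed there has an additional factor $2$, which corresponds to scaling by the total sample size $2n$. Our coverage statement includes the degenerate case $P=Q$, where $\sigma=0$.

\begin{remark}[Upper endpoint]
Let $o$ be the centre of $\cY$, and let $Q^\flat$ be the law of $(2o-Y,Z)$ under $Q$. By the parallelogram law, the upper endpoint of the PI set is
$2\EE_P\|Y-o\|^2+2\EE_Q\|Y-o\|^2-\Vc(P,Q^\flat)$.
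It therefore has the same rate and threshold. For $s>s^*$, Proposition~\ref{prop:key} gives joint asymptotic normality of the two estimated endpoints.
\end{remark}

\begin{remark}[Observational studies]
Suppose that we observe $n$ i.i.d.\ triples $(W_i,Y_i,Z_i)$ under unconfoundedness. Let $p/2$ and $q/2$ be the sub-densities of $(Y,Z)$ on $\{W=0\}$ and $\{W=1\}$, and impose Assumptions~\ref{a:1} and~\ref{a:2} on $p,q$. The sharp lower bound is again $\cV(p,q)$. Take $\xi_i=2\big((1-W_i)\delta_{(Y_i,Z_i)},W_i\delta_{(Y_i,Z_i)}\big)$. The proof of Proposition~\ref{prop:key} uses the design only through the facts that the $\xi_i$ are i.i.d.\ with mean $f$ and
\begin{equation}\label{eq:xi}
|\langle g,\xi_i\rangle|\le2\|g\|_\infty,\qquad\EE\langle g,\xi_i\rangle^2\le2\gamma\|g\|_2^2 .
\end{equation}
These hold in both designs. The lower bounds also transfer, because a study with propensity $1/2$ can be simulated from the two samples. Hence both theorems hold with $\sigma^2=\Var\langle\Phi_f,\xi_1\rangle$. This variance is efficient because the model is nonparametric.
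\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}

We have found the minimax exponent of the quadratic COT value and the smoothness at which Gaussian inference becomes possible. With at least four covariates, the first eight outcome dimensions have no effect on the threshold.

Some questions remain. For $s\le s^*$, our bounds differ by factors $n^\epsilon$ unless $\rho_1$ or $\rho_2$ alone is binding. We give no limit law at $s=s^*$, and we do not treat other costs. The tuning uses $s$, $M$ and $\gamma$, although for inference any lower bound on $s$ exceeding $s^*$ suffices. Finally, the estimator is a theoretical construction. It requires solving many elliptic equations, and we have not implemented it.

\appendix

\section{Optimal Transport on the Cube}

Fix $\alpha\in(0,s\wedge1)$ and write $\|\cdot\|_\alpha$ for the $C^\alpha(\cY)$ norm. In this appendix, $f=(p,q)$ is a pair on $\cY$ with $f\ge1/B'$ and $\|f\|_\alpha\le B'$. Constants depend only on $\alpha$, $B'$ and $d_Y$.

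Call a vector field $E$ \emph{tangential} if, for each $i$, $E_i=0$ on the faces $\{y_i\in\{0,1\}\}$. Call a symmetric matrix field $A$ tangential if $A_{ij}=0$ on those faces for all $j\ne i$. Tangential matrix fields have tangential inverses and preserve tangential vector fields. Let $X$ be the space of $u\in C^{2,\alpha}(\cY)$ with tangential gradient. The Hessian of such a function is tangential too.

Reflection across the faces extends elements of $X$, and tangential $C^\alpha$ fields, to the torus $\mathbb R^{d_Y}/(2\mathbb Z)^{d_Y}$ with the same regularity. We may therefore use the energy estimate and the interior Schauder estimates \cite[Theorems 6.2 and 8.32]{GT} on the torus. Let $A,H\in C^\alpha$ be tangential, let $A$ be uniformly elliptic, and let $v\in X$. With constants depending on $\|A\|_\alpha$ and the ellipticity,
\begin{gather}
\int\nabla\zeta\cdot(A\nabla v-H)=0\ \ \forall\zeta\in C^1(\cY)\quad\Longrightarrow\quad\|\nabla v\|_2\le C\|H\|_2,\quad\|\nabla v\|_\alpha\le C\|H\|_\alpha,\label{eq:S1}\\
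\|\nabla^2v\|_\alpha\le C\big(\|A:\nabla^2v\|_\alpha+\|\nabla v\|_\infty\big).\label{eq:S2}
\end{gather}

If $u\in X$ and $\Id+\nabla^2u\succ0$, then $T=\id+\nabla u$ is a diffeomorphism of $\cY$. Indeed, its extension is a diffeomorphism of $\mathbb R^{d_Y}$, and $T_i$ is strictly increasing in $y_i$ and equals $y_i$ when $y_i\in\mathbb Z$.

\begin{lemma}[Regularity]\label{lem:reg}
The optimal map from $\bar p$ to $\bar q$ is $T=\id+\nabla u$, where $u\in X$, $\int u=0$, $\|u\|_{C^{2,\alpha}}\le C$ and $\nabla T\succeq C^{-1}\Id$. For fixed $B'$, the map $f\mapsto u$ is continuous from the uniform norm to $C^2$. Formula \eqref{eq:grad} gives the derivative of $F$ in every $C^\alpha$ direction, and $\|\Phi_f\|_\infty\le C$.
\end{lemma}
\begin{proof}
We use Cordero-Erausquin's theorem \cite{CE}, in the uniform form stated in \cite[Section 2.2]{MBNW}. For positive $C^\alpha$ densities of equal mass on a flat torus, there is a unique mean-zero periodic $u$ such that $\|y\|^2/2+u$ is convex and its gradient $T$ transports the first density to the second. The norm $\|u\|_{C^{2,\alpha}}$ is bounded in terms of the lower bounds and $C^\alpha$ norms of the densities.

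Apply this to the even extensions of $\bar p,\bar q$. Then
\begin{equation}\label{eq:MA}
\bar q(T)\det\nabla T=\bar p .
\end{equation}
By uniqueness $u$ is even in each variable, so $u\in X$. Equation \eqref{eq:MA} and the upper bound on $\nabla T$ give the lower bound. Thus $T$ is a diffeomorphism of $\cY$ that transports $\bar p$ to $\bar q$. It is optimal because it is the gradient of a convex function. Continuity follows from compactness and uniqueness.

Up to constants, $\phi=-2u$ and $\psi=-2\tilde u$, where $\widetilde T=\id+\nabla\tilde u$ is the optimal map from $\bar q$ to $\bar p$. For two pairs $f_0,f_1$, Kantorovich duality places $w(f_1)-w(f_0)$ between the two numbers
\[
\int\phi_i(\bar p_1-\bar p_0)+\int\psi_i(\bar q_1-\bar q_0),\qquad i=0,1.
\]
Continuity of the potentials gives $\partial w=\int\phi\,\partial\bar p+\int\psi\,\partial\bar q$, and \eqref{eq:grad} follows.
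\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Let $f_t$ be a finite-dimensional affine family of positive $C^R$ pairs, with $R\ge3$. Then $t\mapsto u_t\in X$ is $C^{R-2}$. Let $\partial$ be a partial derivative in $t$. Suppose that $\partial\bar p=\dv E$ and $\partial\bar q=\dv G$ for tangential $C^1$ fields $E,G$. With $A=\bar p\,(\nabla T)^{-1}$,
\begin{gather}
\int\nabla\zeta\cdot A\,\partial T=\int\nabla\zeta\cdot\big(E-\cof(\nabla T)\,G\circ T\big)\qquad\forall\zeta\in C^1(\cY),\label{eq:lin}\\
\partial w=2\int(T-\id)\cdot E+2\int(\widetilde T-\id)\cdot G .\label{eq:dw}
\end{gather}
In particular, $\|\partial T\|_2\le C(\|E\|_2+\|G\|_2)$.
\end{lemma}
\begin{proof}
Near a solution of \eqref{eq:MA}, the map
\[
(t,u)\mapsto\bar q_t(\id+\nabla u)\det(\Id+\nabla^2u)-\bar p_t
\]
is $C^{R-2}$, with values in the mean-zero $C^\alpha$ functions. Its derivative in $u$ is
\[
\mathcal Lv=A:\nabla^2v+\det(\nabla T)\nabla\bar q(T)\cdot\nabla v.
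\]
By Schauder theory on the torus, $v\mapsto A:\nabla^2v-v$ is an isomorphism from $X$ to $C^\alpha(\cY)$. The operator $\mathcal L$ is a compact perturbation of it, so $\mathcal L$ is Fredholm of index zero.

Put $T^x=T+x\nabla v$. For $\chi\in C^1$, the integral $\int\chi(T^x)\bar q(T^x)\det\nabla T^x$ does not depend on small $x$. Differentiating at $x=0$ and setting $\zeta=\chi\circ T$ gives $\int\zeta\,\mathcal Lv=-\int\nabla\zeta\cdot A\nabla v$. Hence the kernel of $\mathcal L$ consists of the constants, and its range is the space of mean-zero functions. The implicit function theorem gives a $C^{R-2}$ family of solutions. Their maps are gradients of convex functions, so they are the optimal maps.

Next, differentiate $\int\chi(T)\bar p=\int\chi\bar q$ and integrate by parts:
\[
\int\bar p\,\nabla\chi(T)\cdot\partial T-\int\nabla(\chi\circ T)\cdot E=-\int\nabla\chi\cdot G .
\]
Changing variables on the right and setting $\zeta=\chi\circ T$ gives \eqref{eq:lin}. Integrating by parts in $\partial w=\int\phi\,\partial\bar p+\int\psi\,\partial\bar q$ gives \eqref{eq:dw}. The last claim follows from \eqref{eq:S1}.
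\end{proof}

\section{Boundary-corrected Wavelet System}\label{app:wav}

We use tensor products of the wavelets of \cite{CDV}. We take them of class $C^R$ with $R=J+4$, reproducing polynomials of degree at most $s$. The following standard properties hold on $\cY$, and likewise on $\cZ$.
\begin{enumerate}[label=(W\arabic*)]
\item The $\Pi_L$ are uniformly bounded on $L^\infty$, and $\|g-\Pi_Lg\|_\infty\le C(2^{j_0}L)^{-s}\|g\|_{C^s}$ with $C$ independent of $j_0$.
\item The range of $D_L$ has an orthonormal basis of tensor products $\zeta$, supported in cubes of side $C/L$ with bounded overlap. They satisfy $\|\nabla^j\zeta\|_\infty\le CL^{j+d_Y/2}$ for $j\le R$. If $L>1$, at least one factor of $\zeta$ has integral zero.
\end{enumerate}
Fix $j_0$ so large that $\|f-\Pi_Lf\|_\infty\le1/(2\gamma)$ for all $f\in\cF$ and all $L$. By (W1), every $f\in\cF$ satisfies $\|D_\lambda f\|_\infty\le CK^{-s}$, and each $f(\cdot,z)$ is regular.

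The next construction follows Niles-Weed and Berthet \cite{NWB}.

\begin{lemma}\label{lem:anti}
There is a linear map $\cI$ from finite wavelet sums to tangential $C^R$ fields such that $\dv\cI g=g-\int g$. If $g$ has level $L$, $j\le R$ and $\ell\in\{2,\infty\}$, then
\[
\|\nabla^jg\|_\ell\le CL^j\|g\|_\ell,\qquad\|\nabla^j\cI g\|_\ell\le CL^{j-1}\|g\|_\ell .
\]
\end{lemma}
\begin{proof}
For a basis function $\zeta$ with $L>1$, pick a coordinate $i$ whose factor has integral zero. Let $\cI\zeta$ have $i$th component $\int_0^{y_i}\zeta\,dy_i$ and all other components zero. This field is supported in the same cube as $\zeta$, so the bounds follow from (W2).

For $L=1$, let $g^{(i)}$ be the average of $g$ over $y_{i+1},\dots,y_{d_Y}$, and put $(\cI g)_i=\int_0^{y_i}(g^{(i)}-g^{(i-1)})\,dy_i$. The bounds hold because the range of $D_1$ has fixed finite dimension.
\end{proof}

By interpolation, for $j<R$ the sup-norm bounds hold with $\|\cdot\|_\alpha$ on the left, at the cost of a factor $L^\alpha$. In particular, regular pairs are bounded in $C^\alpha$.

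\section{Additional Theoretical Results and Proofs}

\subsection{Proof of Proposition~\ref{prop:stab}}

We begin with a bound at a single scale.

\begin{lemma}\label{lem:single}
Let $f=\Pi_Lf$ be regular and $2\le r\le J+2$. Let $g_i$ have level $L_i$, with $L_2,\dots,L_r\le L$ and $L_1$ arbitrary. Then
\[
|F^{(r)}(f)[g_1,\dots,g_r]|\le C\frac{L^{(r-2)(1+\alpha)}}{L_1\cdots L_r}\|g_1\|_2\|g_2\|_2\prod_{i\ge3}\|g_i\|_\infty .
\]
\end{lemma}
\begin{proof}
Normalize so that $\|g_i\|_2=L_i$ for $i\le2$ and $\|g_i\|_\infty=L_iL^{-1-\alpha}$ for $i\ge3$. Let $f_t=f+\sum_it_ig_i$, and let $\partial_I$ denote $\prod_{i\in I}\partial_{t_i}$ at $t=0$. We must show that $|\partial_{[r]}F|\le C$. Put $\mathbf P=\cI\bar p_t$ and $\mathbf Q=\cI\bar q_t$. Lemma~\ref{lem:lin} then applies to $\partial_i$ with $E=\partial_i\mathbf P$ and $G=\partial_i\mathbf Q$. Below, $I$ always denotes a subset of $\{3,\dots,r\}$.

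\textbf{Step 1 (Data).} The integral of $g_i$ vanishes unless $L_i=1$. It is therefore at most $1$ in absolute value for $i\le2$, and at most $1/L$ for $i\ge3$. For $j\le r$, Lemma~\ref{lem:anti} gives
\[
\|\nabla^jf\|_\alpha+\|\nabla^j\cI f\|_\alpha\le CL^j,\qquad
\|\nabla^jg_i\|_\alpha+L\|\nabla^j\cI g_i\|_\alpha\le CL^j\quad(i\ge3).
\]
It also gives $\|\nabla^j\cI g_2\|_2\le CL^j$ and $\|\cI g_1\|_2\le C$. Apply the Leibniz rule to $p_t/m_{p_t}$ and $\cI p_t/m_{p_t}$ to obtain
\begin{equation}\label{eq:data}
\|\nabla^j\partial_I\bar p\|_\alpha\le CL^j,\qquad
\|\nabla^j\partial_I\mathbf P\|_\alpha\le CL^{j-1}\ \ (I\ne\emptyset),\qquad
\|\nabla^j\partial_I\partial_2\mathbf P\|_2\le CL^j .
\end{equation}
Moreover, $\|\partial_S\mathbf P\|_2\le C$ for every $S\subseteq[r]$. The same bounds hold for $\bar q$ and $\mathbf Q$.

\textbf{Step 2 (H\"older bounds).} We show by induction on $|I|\ge1$ that
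\begin{equation}\label{eq:ind}
\|\partial_IT\|_\alpha\le C/L,\qquad\|\partial_I\nabla T\|_\alpha\le C .
\end{equation}
Write $I=I'\cup\{i\}$ with $i\notin I'$, and apply $\partial_{I'}$ to \eqref{eq:lin} for $\partial_i$. Then $v=\partial_Iu$ solves the equation in \eqref{eq:S1} with
\begin{equation}\label{eq:H}
H=\partial_{I'}\partial_i\mathbf P-\partial_{I'}\big[\cof(\nabla T)\,(\partial_i\mathbf Q)\circ T\big]-\sum_{\emptyset\ne S\subseteq I'}\partial_SA\ \partial_{I'\setminus S}\partial_iT .
\end{equation}
This field is tangential, because tangentiality is preserved by differentiation in $t$.

By induction and Lemma~\ref{lem:reg}, the derivatives of $A$ and $\cof\nabla T$ in \eqref{eq:H} are bounded in $C^\alpha$. By the chain rule, each derivative of $(\partial_i\mathbf Q)\circ T$ is a sum of terms
\begin{equation}\label{eq:chain}
(\nabla^j\partial_{S_0}\partial_i\mathbf Q)(T)\,[\partial_{S_1}T,\dots,\partial_{S_j}T],
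\end{equation}
where the $S_k\subseteq I'$ are disjoint and $S_1,\dots,S_j$ are nonempty. Since $T$ is uniformly Lipschitz, such a term has $C^\alpha$ norm at most $CL^{j-1}L^{-j}$. Thus $\|H\|_\alpha\le C/L$, and \eqref{eq:S1} gives the first bound in \eqref{eq:ind}.

For the second bound, apply $\partial_I$ to $\log\det\nabla T=\log\bar p-\log\bar q(T)$. The left side becomes $(\nabla T)^{-1}:\nabla^2\partial_Iu$ plus products of lower derivatives, which are bounded in $C^\alpha$. On the right, each $\partial_S(\bar q\circ T)$ with $S\subseteq I$ is a sum of terms of $C^\alpha$ norm at most $CL^jL^{-j}$. This uses the chain rule, \eqref{eq:data} and the first bound. Now \eqref{eq:S2} completes the induction.

\textbf{Step 3 ($L^2$ bounds).} Use \eqref{eq:H} with $i=2$ and any $I'\subseteq\{3,\dots,r\}$. By \eqref{eq:data}, \eqref{eq:ind} and a change of variables, each term \eqref{eq:chain} has $L^2$ norm at most $CL^jL^{-j}$. Induction on $|I'|$ and the $L^2$ part of \eqref{eq:S1} give $\|\partial_{I'}\partial_2T\|_2\le C$. Hence $\|\partial_ST\|_2\le C$ for all $S\subseteq\{2,\dots,r\}$. Exchanging $p$ and $q$ gives the same bound for $\widetilde T$.

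\textbf{Step 4 (The value).} Let $S\subseteq[r]$ have smallest element $i$. Apply $\partial_{S\setminus\{i\}}$ to \eqref{eq:dw} for $\partial_i$. Steps 1 and 3 and the Cauchy--Schwarz inequality give $|\partial_Sw|\le C$. The derivatives of $m_p+m_q$ are bounded too, so $|\partial_{[r]}F|\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Since $F^{(r)}$ is symmetric and $\|\cdot\|_2\le C\|\cdot\|_\infty$, Lemma~\ref{lem:single} allows any one direction to be measured in $L^2$ and the others in $L^\infty$. For $r=2$ we have $\cc=1/(L_1L_2)$, and the lemma gives the claim.

Let $r\ge3$ and order the levels so that $L_1\ge L_2\ge\cdots$. Put $L'=L_1\wedge\bar L$, $\Theta(\cdot)=F^{(r)}(\cdot)[g_1,\dots,g_r]$ and $f^{L,t}=\Pi_{L/2}f+tD_Lf$. We claim that
\begin{align*}
\Theta(f)={}&\Theta(\Pi_{L_2}f)+\sum_{L_2<L\le L'}\int_0^1\Theta'(f^{L,t})[D_Lf]\,dt\\
&+\Theta'(\Pi_{L'}f)[f-\Pi_{L'}f]+\sum_{L'<L\le\bar L}\int_0^1\Theta''(f^{L,t})[D_Lf,f-f^{L,t}]\,dt .
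\end{align*}
The first line telescopes to $\Theta(\Pi_{L'}f)$. The last integrand is the $t$-derivative of $\Theta(f^{L,t})+\Theta'(f^{L,t})[f-f^{L,t}]$, so the last sum telescopes as well. This proves the identity. Its second line vanishes if $L_1\ge\bar L$.

Expand $f-\Pi_{L'}f$ and $f-f^{L,t}$ into levels. In each resulting term, the base point is regular and at most one direction has level above that of the base point. Apply Lemma~\ref{lem:single} with $\|D_Lf\|_\infty\le BL^{-s}$. Apart from the common factor
\[
\frac{C\bar L^{r\alpha}}{L_1\cdots L_r}\min_i\Big\{\|g_i\|_2\prod_{j\ne i}\|g_j\|_\infty\Big\},
\]
the four kinds of terms are bounded by
\[
L_2^{r-2},\qquad L^{r-2-s}\ \ (L\le L_1),\qquad L_1^{r-2-s}\ \ (L_1<\bar L),\qquad L^{r-2-2s}.
\]
Each of these is at most the maximum in \eqref{eq:c}. There are $O(\log2\bar L)$ terms, and $\alpha$ may be taken as small as we wish.
\end{proof}

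\subsection{Proof of Proposition~\ref{prop:key}}

We first record some inequalities for the weights. Since $\beta(2s+d_Z)\le s$, $K\ge L$ and $\beta(2s+d)\le s+1$,
\begin{equation}\label{eq:b}
\frac{K^{-s}\wedge\tau_\lambda}L\le\frac{(K^{-s})^{1-2\beta}\tau_\lambda^{2\beta}}L\le n^{-\beta}\log n\ K^{\beta(2s+d_Z)-s}L^{\beta d_Y-1}\le n^{-\beta}\log n .
\end{equation}
We have $\bar Ln^{-\beta}\le n^{-2\delta_0}$, and $b_\lambda\le\bar L^{-s}$ when $L>\bar L$. Hence
\begin{equation}\label{eq:small}
\bar L\,b_\lambda/L\le n^{-\delta}\quad\text{for every block.}
\end{equation}

Next, deleting an entry of a tuple satisfies
\begin{equation}\label{eq:del}
b_{\lambda_i}\,\cc(L_1,\dots,L_r)\le\cc\big((L_j)_{j\ne i}\big).
\end{equation}
To see this, compare the two sides for each $L$ in \eqref{eq:c}. If $L_i<L$, then $N(L)$ is unchanged and the ratio is $b_{\lambda_i}L/L_i\le1$. If $L_i\ge L$, the ratio is at most $K_i^{-s}L^s\le1$. Since $\cc(L_1)=1/L_1$ and $\cc(L_1,L_2)=1/(L_1L_2)$, repeated deletion and \eqref{eq:small} give, for $r\ge2$,
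\begin{equation}\label{eq:easy}
\ee_\emptyset\le(\max_iK_i)^{-s},\qquad\ee_{\{i\}}\le n^{-1/2-\delta}.
\end{equation}

The next lemma shows that every term is either small enough to omit or accurate enough to estimate. Put $\ee(\bl)=\min\{\ee_\emptyset,\max_{|S|\ge2}\ee_S\}$.

\begin{lemma}\label{lem:select}
We have $\sum_{\cT_2}\ee(\bl)\le Cn^{-\rho}$, and $\sum_{\cT_r}\ee(\bl)\le Cn^{-\rho-\delta}$ for $3\le r\le J$.
\end{lemma}
\begin{proof}
\textbf{Step 1 (Pairs).} Put
\[
x_1=\Big(\frac{K_1K_2}{L_1L_2}\Big)^s,\qquad x_2=(L_1L_2)^{s+1},\qquad
\varrho=\Big(\frac{K_1\wedge K_2}{K_1\vee K_2}\Big)^{d_Z/4}\Big(\frac{L_1\wedge L_2}{L_1\vee L_2}\Big)^{d_Y/4}.
\]
For $\theta\in(0,1)$, the bound $b_\lambda\le K^{-s}$ gives
\[
\ee\le\ee_\emptyset^{1-\theta}\ee_{\{1,2\}}^\theta\le n^{-\theta}\varrho^\theta\,x_1^{\theta/\rho_1-1}x_2^{\theta/\rho_2-1}.
\]
Each of $x_1,x_2$ ranges over a geometric progression starting at $1$. For fixed $x_1,x_2$, the pair is determined by $K_1/K_2$ and $L_1/L_2$, so the sum of $\varrho^\theta$ is bounded.

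If $\rho<\rho_1\wedge\rho_2$, take $\theta=\rho$ and sum. If $\rho=\rho_1<\rho_2$, take $\theta=\rho+\delta$ when $x_1\le n^\rho$ and $\theta=\rho-\delta$ otherwise. For small $\delta$ the power of $x_2$ is negative, and the factor $n^{-\theta}x_1^{\theta/\rho_1-1}$ equals
\[
n^{-\rho}\min\{x_1^{1/\rho}/n,\ n/x_1^{1/\rho}\}^\delta .
\]
The sum is again $O(n^{-\rho})$. The case $\rho=\rho_2<\rho_1$ is symmetric.

\textbf{Step 2 (Reduction for longer tuples).} It suffices to prove $\ee(\bl)\le Cn^{-\rho-\delta}$ for each tuple. Indeed, $O((k+1)^{2r})$ tuples have $\max_iK_i=2^k$, so by \eqref{eq:easy} the summation costs only a power of $\log n$. We therefore fix $S$ and bound $\ee_\emptyset\wedge\ee_S$.

If $|S|=2$, delete the entries outside $S$ using \eqref{eq:del}. The last deletion gains a factor $n^{-\delta}$, by \eqref{eq:small} and $\cc(L_1,L_2,L_3)\le\bar L/(L_1L_2L_3)$. Step 1 then applies.

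If $|S|\ge3$, the same deletions let us assume $S=[r]$. Put
\[
\mathsf B=\cc(L_1,\dots,L_r)\prod_iK_i^{-s},\qquad\mathsf D=\prod_iK_i^{2s}\ \sideset{}{'}\prod_iK_i^{d_Z}\ \sideset{}{'}\prod_iL_i^{d_Y},\qquad\nu=1/\rho>1 .
\]
Then $\ee_\emptyset\le\mathsf B$ and $\ee_S^2=n^{-r}\mathsf B^2\mathsf D$. Let $L$ attain the maximum in \eqref{eq:c}. It is at least the second largest $L_i$, because up to that level the maximand is $L^{r-2}$. We shall find constants $\mathsf a\ge2$ and $\mathsf a'\ge0$, independent of the tuple, such that
\begin{equation}\label{eq:LP}
\mathsf a+\mathsf a'<r\nu,\qquad\mathsf D\le\mathsf B^{-\mathsf a}L^{(2s+2)\mathsf a'} .
\end{equation}
This suffices. If $\mathsf B\ge n^{-\rho-\delta}$ and $\delta$ is small, then $L^{2s+2}\le n^\rho$ and \eqref{eq:LP} give
\[
\ee_S^2\le n^{-r+(\rho+\delta)(\mathsf a-2)+\rho\mathsf a'}\le n^{-2\rho-2\delta}.
\]

\textbf{Step 3 (Counting by scale).} For $x>1$ let $j(x)=\#\{i:K_i\ge x\}$ and $l(x)=\#\{i:L_i\ge x\}$, so that $l\le j\le r$. Put $l_0=2\wedge N(L)$ and
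\begin{align*}
\mathcal D(j,l)&=2sj+d_Z(j-1)_++d_Y(l-1)_+,\\
\mathcal M(j,l)&=\mathsf a\{sj+l-r+2+s(2-l_0)\}+(2s+2)\mathsf a' .
\end{align*}
Then
\[
\log\mathsf D=\int_1^\infty\mathcal D(j,l)\frac{dx}x,\qquad
\log\big(\mathsf B^{-\mathsf a}L^{(2s+2)\mathsf a'}\big)=\int_1^L\mathcal M(j,l)\frac{dx}x+\int_L^\infty\mathsf a(sj+l)\frac{dx}x .
\]
We have $l\le1$ for $x>L$ and $l\ge l_0$ for $x\le L$. It is therefore enough to check
\[
\text{(a)}\ \ \mathcal D(j,0)\le\mathsf asj\ \text{ for }j\le r,\qquad\qquad
\text{(b)}\ \ \mathcal D(j,l)\le\mathcal M(j,l)\ \text{ for }l_0\le l\le j\le r .
\]

\emph{Case $r\ge\min(4,2s+2)$.} Take $\mathsf a=1/\beta$. Then $2s+d_Z\le\mathsf as$ and $2s+d\le\mathsf a(s+1)$. The first inequality gives (a) and $\mathsf a>2$.

Since $\rho\le\rho_1\wedge\rho_2<4\beta$ and $\rho<(2s+2)\beta$, we have $\mathsf a<\min(4,2s+2)\nu$. Define $\mathsf a'$ by
\[
\mathsf a+\mathsf a'=\max\Big\{\mathsf a,\ 2\nu+\frac{(r-2)\mathsf a}{2s+2}\Big\}<r\nu .
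\]
Then
\[
\mathcal M(l_0,l_0)\ge2(2s+2)\nu-(2-l_0)\mathsf a\ge l_0(2s+2)\nu\ge\mathcal D(l_0,l_0).
\]
For $l_0=2$ the last inequality is $\rho\le\rho_2$, and for $l_0\le1$ it is immediate. Every $(j,l)$ in (b) is reached from $(l_0,l_0)$ by steps $(1,0)$ and $(1,1)$. These raise $\mathcal D$ by at most $2s+d_Z$ and $2s+d$ respectively, and they raise $\mathcal M$ by $\mathsf as$ and $\mathsf a(s+1)$. This proves (b).

\emph{Case $r=3<2s+2$.} Take $\mathsf a'=0$. If $l\le1$ then $\mathcal M\ge\mathsf asj$, where we use $2s>1$ when $l=0$. If $l\ge2$ then $\mathcal M\ge\mathsf a(sj+l-1)$. So (a) and (b) follow from
\begin{gather*}
2s\le\mathsf as,\qquad4s+d_Z\le2\mathsf as,\qquad6s+2d_Z\le3\mathsf as,\\
4s+d\le\mathsf a(2s+1),\qquad6s+d+d_Z\le\mathsf a(3s+1),\qquad6s+2d\le\mathsf a(3s+2).
\end{gather*}
The conditions $\rho\le\rho_1$ and $\rho<\rho_3$ read $4s+d_Z\le4s\nu$ and $3s+d<(\frac92s+3)\nu$. At $\mathsf a=3\nu$, the first condition makes the top row strict. The second makes the fourth and sixth inequalities strict, and the sum of the two makes the fifth strict. Hence any $\mathsf a$ slightly below $3\nu$ works.
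\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Fix a half $\mathcal H$ and put $g=f-\hat f$.

\textbf{Step 1 (Pilot).} The pilot uses $O(n\log^2n)$ basis functions, each bounded by $C\sqrt n$. By \eqref{eq:xi} and Bernstein's inequality, all their empirical coefficients have error at most $Cn^{-1/2}\log n$, except with probability $n^{-2}$. On this event, (W2) gives
\[
\|D_\lambda g\|_\infty\le Cb_\lambda\quad\text{for every block.}
\]
Since $b_\lambda\le K^{-s}$ and $\sum_\lambda b_\lambda\to0$, every $\hat f(\cdot,z)$ is regular with a fixed constant. In Steps 2--4 we condition on a pilot in this event.

\textbf{Step 2 (Expansion).} Let $g^-=\Pi_{\bar L}g$ and $g^+=f-\Pi_{\bar L}f$, and fix $z$. Apply Lemma~\ref{lem:single} with $r=2$ on the segment from $\Pi_{\bar L}f$ to $\Pi_Lf$, and let $L\to\infty$. Since $\sum_{L>\bar L}L^{-1-s}\le C\bar L^{-1-s}$,
\[
F(f)=F(\hat f+g^-)+F'(\hat f+g^-)[g^+]+O(\bar L^{-2s-2}).
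\]
Expand the first term in $g^-$ to order $J$ and the second to order $J-1$. By \eqref{eq:b} and $b_\lambda\le K^{-s}$, the sum of $b_\lambda/L$ over blocks with $L\le\bar L$ is at most $Cn^{-\beta}\log^3n$. Lemma~\ref{lem:single} with $\alpha<\delta_0$ therefore bounds both Taylor remainders by
\[
C\big(\bar L^{1+\alpha}n^{-\beta}\log^3n\big)^{J-1}\le Cn^{-1}.
\]
Expand $g^\pm$ into blocks, which converge absolutely, and integrate over $z$. This gives
\begin{equation}\label{eq:exp}
\Vc=\langle\Phi_{\hat f},f\rangle+\sum_{r=2}^J\frac1{r!}\sum_{\bl\in\cT_r}\cV^{(r)}(\hat f)[D_{\lambda_1}g,\dots,D_{\lambda_r}g]+O(n^{-\rho}).
\end{equation}

\textbf{Step 3 (One tuple).} Write $\xi_i-\hat f=(\xi_i-f)+g$ and expand $\UU_\bl=\sum_{S\subseteq[r]}\UU_{\bl,S}$, where $S$ lists the arguments that contain $\xi_i-f$. Then $\UU_{\bl,\emptyset}$ is the summand in \eqref{eq:exp}. We claim that
\begin{equation}\label{eq:var}
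(\EE\,\UU_{\bl,S}^2)^{1/2}\le C\bar L^{\epsilon(r-2)}\ee_S(\bl).
\end{equation}
For $S=\emptyset$ this follows from Proposition~\ref{prop:stab}.

For $S\ne\emptyset$, let $\Theta_z$ be the $|S|$-linear form obtained from $F^{(r)}(\hat f(\cdot,z))$ by inserting $D_{\lambda_i}g(\cdot,z)$ for each $i\notin S$. Let $\zeta_i$ and $\chi_i$ run over the orthonormal bases of the block $\lambda_i$ in $y$ and in $z$. The statistic $\UU_{\bl,S}$ is completely degenerate, and by \eqref{eq:xi} the covariance operator of $\xi_i$ is bounded on $L^2$. Hence
\[
\EE\,\UU_{\bl,S}^2\le Cn^{-|S|}\sum_{(\zeta_i),(\chi_i)}\Big(\int\Theta_z[(\zeta_i)_{i\in S}]\prod_{i\in S}\chi_i(z)\,dz\Big)^2 .
\]
Apply Bessel's inequality to the $\chi_i$ with the largest $K_i$, and use $\sum_{\chi_i}\chi_i^2\le CK_i^{d_Z}$ for the others. The sum is at most
\[
C\sideset{}{'}\prod_{i\in S}K_i^{d_Z}\ \sup_z\sum_{(\zeta_i)}\Theta_z[(\zeta_i)_{i\in S}]^2 .
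\]

Let $i_0\in S$ have the largest $L_i$. Into every other argument of $\Theta_z$ insert $\sum_{\zeta_i}\pm\zeta_i$, with independent uniform signs. These functions have sup norm at most $CL_i^{d_Y/2}$. The last sum equals the expected squared norm of the resulting linear form in argument $i_0$. Proposition~\ref{prop:stab}, with the $L^2$ norm in that argument, bounds it by
\[
C\Big(\bar L^{\epsilon(r-2)}\cc(L_1,\dots,L_r)\prod_{i\notin S}b_{\lambda_i}\Big)^2\sideset{}{'}\prod_{i\in S}L_i^{d_Y}.
\]
This proves \eqref{eq:var}.

\textbf{Step 4 (Summation).} Subtract \eqref{eq:exp} from $\widehat V_{\mathcal H}$. An omitted tuple contributes $-\UU_{\bl,\emptyset}$, and a retained tuple contributes $\sum_{S\ne\emptyset}\UU_{\bl,S}$. By the retention rule, \eqref{eq:var} and Lemma~\ref{lem:select}, the contributions with $|S|\ne1$ total $O(n^{-\rho})$ in $L^1$ when $\epsilon$ is small. Those with $|S|=1$ total $O(n^{-1/2-\delta})$, by \eqref{eq:easy} and the count of retained tuples. Thus
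\[
\EE\Big|\widehat V_{\mathcal H}-\Vc-\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\langle\Phi_{\hat f},\xi_i-f\rangle\Big|\le C(n^{-\rho}+n^{-1/2-\delta}).
\]

It remains to replace $\Phi_{\hat f}$ by $\Phi_f$. Fix $z$ and a finite wavelet sum $g_1$. For $L'\ge\bar L$, Lemma~\ref{lem:single} with $r=2$ gives
\[
|F'(\Pi_{L'}f)[g_1]-F'(\hat f)[g_1]|\le C\|g_1\|_2\sum_{\lambda=(K,L)}b_\lambda/L\le Cn^{-\delta}\|g_1\|_2 .
\]
Let $L'\to\infty$ and use Lemma~\ref{lem:reg}. We get $\|\Phi_{\hat f}-\Phi_f\|_2\le Cn^{-\delta}$. By \eqref{eq:xi}, the replacement costs $O(n^{-1/2-\delta})$ in $L^1$.

\textbf{Step 5 (Conclusion).} Average over the two halves and recall that $\Vc=\langle\Phi_f,f\rangle$. The average $n^{-1}\sum_i\langle\Phi_f,\xi_i\rangle$ is bounded, so clipping cannot increase the distance to it. The exceptional events of Step 1 contribute $O(n\cdot n^{-2})$. This proves the first claim.

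By the triangle inequality in the empirical $L^2$ norm, $\hat\sigma$ is within $O_P(n^{-\delta})$ of the empirical standard deviation of the bounded variables $\langle\Phi_f,\xi_i\rangle$. The latter is within $O_P(n^{-1/4})$ of $\sigma$, uniformly over $\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:lower}

The upper bounds follow from Proposition~\ref{prop:key}, since $\Phi_f$ is uniformly bounded. For the last display of the theorem, note that $s\ge2$ implies $\rho_3,\rho_5>\rho_2$ and $\rho_4>\rho_1$. Also, $\rho_1=\rho_2$ exactly when $s(d_Y-4)=d_Z$.

For the lower bound $n^{-1/2}$, take $q=1$ and $p=1+x\cos(2\pi y_1)$. The one-dimensional formula for $W_2$ gives $\Vc=x^2/(8\pi^2)$. Apply Le Cam's two-point method to a small fixed $x>0$ and to $x+n^{-1/2}$. It remains to treat each $\rho_j$ that is smaller than $1/2$.

\paragraph{The family.} Fix an integer $k\ge2$ and a small $c_1>0$. In this subsection $K$ and $L$ are integers, and we take either $(L,d')=(1,d_Z)$ or $(L,d')=(K,d)$. Set
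\[
K=\big\lceil n^{k/(2ks+(k-1)d')}\big\rceil,\quad N=K^{d'},\quad a=c_1K^{-s},\quad\omega=2\pi\Big\lceil\frac L{2\pi a}\Big\rceil,\quad b=c_1\omega^{-s}.
\]
Then $N(na^2/N)^k\le c_1^{2k}$, and in particular $na^2/N\le1$.

Divide $\cY\times\cZ$ into $N$ cells $j=(j_Y,j_Z)$, of side $1/L$ in $y$ and $1/K$ in $z$. Let $v$ and $\chi$ be nonzero, nonnegative smooth functions supported in the interiors of $\cY$ and $\cZ$. Take $v$ radial and nonincreasing about the centre. For $\theta\in[-1,1]^N$ and $t=(t_0,t_1)\in[0,1]^2$, put
\begin{gather*}
U(y,z)=aL^{-2}\sum_j\theta_j\,v(Ly-j_Y)\chi(Kz-j_Z),\\
p=1+\Delta U+t_0b\cos(\omega y_1),\qquad q=1+t_1b\cos(\omega y_1).
\end{gather*}
Here and below, $\nabla$ and $\Delta$ act in $y$. Both covariate marginals are uniform, and $\|p-1\|_{C^s}+\|q-1\|_{C^s}\le Cc_1$. So $(p,q)\in\cF$ for small $c_1$.

\begin{lemma}\label{lem:test}
Let $\mu_0,\mu_1$ be laws on $[-1,1]$ with equal moments of all orders below $k$. Fix $t$, which may depend on $n$. Draw the $\theta_j$ independently from $\mu_0$ or from $\mu_1$, and let $\Gamma_n$ be the absolute difference of the two prior means of $\Vc$. Suppose that $c_1$ is small and $\sqrt n\,\Gamma_n\to\infty$. Then, for large $n$, every estimator satisfies $\sup_\cF\Pr(|\widetilde V-\Vc|\ge\Gamma_n/4)\ge1/4$.
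\end{lemma}
\begin{proof}
Only the control sample depends on $\theta$. Replace it by a Poisson process of intensity $2np$, from which an i.i.d.\ sample of size $n$ can be extracted with probability $1-o(1)$. The cells are then independent under both priors.

Let $\bar\theta$ and $p_*$ be the common prior means of $\theta_j$ and $p$. On cell $j$ we have $p=p_*+a(\theta_j-\bar\theta)g_j$, with $g_j$ bounded and of integral zero. The likelihood ratio of $\theta_j=x$ against $p_*$ is $\ell_x=\prod(p/p_*)$, where the product is over the $n_j$ points in the cell. Jensen's inequality gives $\int\ell_x\,d\mu_0\ge\varkappa^{-n_j}$ with $\varkappa=e^{Ca^2}$. So the $\chi^2$-divergence between the two mixtures on the cell is at most
\[
\iint\EE_*[\varkappa^{n_j}\ell_x\ell_{x'}]\ d(\mu_1-\mu_0)(x)\,d(\mu_1-\mu_0)(x').
\]
The exponential formula for Poisson processes gives
\[
\EE_*[\varkappa^{n_j}\ell_x\ell_{x'}]=\exp\Big\{2n(\varkappa-1)\int_{\text{cell}}p_*+(x-\bar\theta)(x'-\bar\theta)\,2n\varkappa a^2\int_{\text{cell}}\frac{g_j^2}{p_*}\Big\}.
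\]
Both terms in the exponent are $O(na^2/N)$. Expand the exponential of the second term. Its powers below $k$ integrate to zero, so the divergence is at most $C(na^2/N)^k$. Over all cells it is at most $\exp(Cc_1^{2k})-1$. For small $c_1$ and large $n$, the two mixture laws of the data are thus within $1/4$ in total variation.

Changing one $\theta_j$ changes $p$ by $O(a/N)$ in $L^1$. Since the cost is bounded, it changes $\Vc$ by $O(a/N)$. The Efron--Stein inequality bounds the prior variances of $\Vc$ by $Ca^2/N\le C/n$. Hence $\Vc$ is within $\Gamma_n/4$ of its prior mean with probability $1-o(1)$.

Consider the test that selects the prior mean nearest to $\widetilde V$. Its average error probability is at least $3/8$. Outside an event of probability $o(1)$, an error of the test forces $|\widetilde V-\Vc|\ge\Gamma_n/4$.
\end{proof}

\paragraph{A reference map.} Fix $z$. The map $T^0=\id+\nabla U$ is the optimal map from $p^0=\det(\Id+\nabla^2U)$ to the uniform density. The cofactor matrix of a Hessian is divergence free, so $p^0=1+\Delta U+\dv E$, where
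\[
E=\int_0^1\big(\cof(\Id+x\nabla^2U)-\Id\big)\nabla U\,dx=\tfrac12(\Delta U\,\Id-\nabla^2U)\nabla U+O(a^3/L).
\]
The field $E$ vanishes near $\partial\cY$, and $\|E\|_\infty\le Ca^2/L$. All densities used below converge to $1$ in $C^\alpha(\cY)$. Lemmas~\ref{lem:reg} and~\ref{lem:lin} therefore apply with constants independent of $n,z,\theta$ and $t$.

\paragraph{The exponents $\rho_1,\rho_2,\rho_3$.} Take $t=0$. Along the segment from $(p^0,1)$ to $(1+\Delta U,1)$, Lemma~\ref{lem:lin} bounds the second derivative of $w$ by $C\|E\|_2^2$. Hence, by \eqref{eq:dw},
\begin{align*}
w(1+\Delta U,1)&=\int\|\nabla U\|^2p^0-2\int\nabla U\cdot E+O(a^4L^{-2})\\
&=\int\|\nabla U\|^2-\frac12\int\|\nabla U\|^2\Delta U+O(a^4L^{-2}).
\end{align*}
In the second line we used $\int\nabla U\cdot\nabla^2U\,\nabla U=-\frac12\int\|\nabla U\|^2\Delta U$. The prior mean of $\Vc$ is therefore
\[
\frac{a^2}{L^2}\,\EE\theta_j^2\int\|\nabla v\|^2\int\chi^2-\frac{a^3}{2L^2}\,\EE\theta_j^3\int\|\nabla v\|^2\Delta v\int\chi^3+O(a^4L^{-2}).
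\]

For $k=2$, take $\mu_0=\delta_0$ and $\mu_1$ uniform on $\{\pm1\}$. Then $\Gamma_n\asymp a^2L^{-2}$. This is of order $n^{-\rho_1}$ for $L=1$ and of order $n^{-\rho_2}$ for $L=K$.

For $k=3$ and $L=K$, take $\mu_0=\frac13\delta_1+\frac23\delta_{-1/2}$ and let $\mu_1$ be its mirror image. In polar coordinates, $\int\|\nabla v\|^2\Delta v$ is a positive multiple of $(d_Y-1)\int v'(x)^3x^{d_Y-2}\,dx$, which is nonzero when $d_Y\ge2$. In that case $\Gamma_n\asymp a^3K^{-2}\asymp n^{-\rho_3}$. When $d_Y=1$ this exponent is not needed, because $\rho_3\ge\min\{9s/(6s+2d_Z),3\}>\rho_1$.

\paragraph{The exponents $\rho_4,\rho_5$.} Let $G=b\omega^{-1}\sin(\omega y_1)e_1$. This field is tangential and $\dv G=b\cos(\omega y_1)$. Let $T$ be the optimal map from $p$ to $q$ at the given $z$. Lemma~\ref{lem:lin}, applied on the segment from $(p^0,1)$ to $(p,q)$, gives
\[
\|T-T^0\|_2\le C(a^2/L+b/\omega)=o(1/\omega).
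\]
Since $T$ is bounded in $C^{1,\alpha}$, interpolation shows that $\nabla T\to\Id$ uniformly. The same then holds for $A$ and $\cof\nabla T$. We also have $\|\partial_{t_1}T\|_2\le Cb/\omega$ and $\|G\circ T-G\circ T^0\|_2=o(b/\omega)$.

The field $G$ is a gradient, so we may take $\nabla\zeta=G$ in \eqref{eq:lin} for $\partial_{t_1}$. Combining this with \eqref{eq:dw} for $\partial_{t_0}$ yields
\begin{align*}
\partial_{t_1}\partial_{t_0}w=2\int G\cdot\partial_{t_1}T&=-2\int G\cdot G\circ T^0+o(b^2\omega^{-2})\\
&=-\frac{b^2}{\omega^2}\Big\{\int\cos(\omega\,\partial_{y_1}U)-\int\cos(2\omega y_1+\omega\,\partial_{y_1}U)+o(1)\Big\}.
\end{align*}
One integration by parts in $y_1$ bounds the last integral by $1/\omega+\|\partial_{y_1}^2U\|_\infty=o(1)$.

Now integrate over $t\in[0,1]^2$ and over $z$, and use $\omega a/L\to1$. Writing $V_{t_0t_1}$ for $\Vc$, we obtain, uniformly in $\theta$,
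\begin{gather*}
V_{11}-V_{10}-V_{01}+V_{00}=-\frac{b^2}{\omega^2}\Big\{\frac1N\sum_j\Psi(\theta_j)+o(1)\Big\},\\
\Psi(x)=\iint\cos\big(x\,\partial_{y_1}v(y)\,\chi(z)\big)\,dy\,dz .
\end{gather*}

The function $\Psi$ is entire, nonconstant and bounded on $\mathbb R$. It is therefore not a polynomial on $[-1,1]$, and one of its $k$th divided differences there is nonzero. Normalize the positive and negative parts of this divided difference. This gives laws $\mu_0,\mu_1$ with equal moments below order $k$ and $\int\Psi\,d\mu_0\ne\int\Psi\,d\mu_1$. For at least one of the four points $t\in\{0,1\}^2$ we then have
\[
\Gamma_n\ge C^{-1}b^2\omega^{-2}\asymp(K^{-s}/L)^{2s+2}.
\]
For $L=1$ and $L=K$, the right side is of order $n^{-x}$ with, respectively,
\[
x=\frac{2s(s+1)}{2s+(1-1/k)d_Z}\qquad\text{and}\qquad x=\frac{2(s+1)^2}{2s+(1-1/k)d}.
\]
These exponents tend to $\rho_4$ and $\rho_5$ as $k\to\infty$. Choose $k$ large, depending on $\epsilon$. Applying Lemma~\ref{lem:test} to each of the constructions above completes the proof.\qed

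\subsection{Proof of Theorem~\ref{thm:clt}}

Part (ii) follows from Lemma~\ref{lem:test} and the constructions in Appendix~\ref{app:lower}, since $\rho^*<1/2$.

For part (i), Proposition~\ref{prop:key} with $\rho>1/2$ gives, uniformly over $\cF$,
\[
\sqrt n(\widehat V_n-\Vc)=\frac1{\sqrt n}\sum_{i=1}^n\langle\Phi_f,\xi_i-f\rangle+O_P(n^{-\delta}).
\]
The summands are i.i.d., centred and uniformly bounded, with variance $\sigma^2$. This proves the limit law.

For coverage, split $\cF$ into two parts. Where $\sigma\le1/\log^2n$, the right side is $o_P(1/\log n)$, so the coverage tends to one. Where $\sigma>1/\log^2n$, the Berry--Esseen error is $O(n^{-1/2}\log^2n)$, the remainder is $o_P(\sigma)$, and $\hat\sigma/\sigma\to1$ in probability. All three statements are uniform, so the coverage is at least $1-a-o(1)$.

For efficiency, consider the paths $\big(p(1+tg^0),q(1+tg^1)\big)$, where $g^0,g^1\in C^s$ are centred and $\EE_P[g^0\mid Z]=\EE_Q[g^1\mid Z]$. These paths stay in the model. By Lemma~\ref{lem:reg}, the derivative of $\Vc$ along them is $\EE_P[\eta g^0]+\EE_Q[\kappa g^1]$.

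The constraint $P_Z=Q_Z$ forces every score to be a centred pair with equal conditional means. The scores above are dense among such pairs in $L^2(P)\times L^2(Q)$. To see this, approximate the common conditional mean and the two residuals by smooth functions, and then recentre them. By \eqref{eq:grad},
\[
\EE_P[\eta\mid Z=z]=\EE_Q[\kappa\mid Z=z]=\tfrac12W_2^2(P_Y^z,Q_Y^z).
\]
So $(\eta-\Vc/2,\kappa-\Vc/2)$ lies in the closed tangent space. It is therefore the efficient influence function, and its squared norm $\sigma^2$ is the efficiency bound \cite[Section 25.3]{vdV}.\qed

\end{document}
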